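# The Logic–Game–Algorithm Equivalence for Topological Neural Networks: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of topological neural networks is measured by color refinement on combinatorial complexes. Akbari, Souza and Garg state that their refinement $k$-CCWL, the counting logic $\mathsf{TC}_{k+2}$ and the topological $(k+2)$-pebble game are equivalent. We show that **this statement is false for every $k\ge2$**, already on graphs. The update of $k$-CCWL probes a tuple with two cells, but never reads the color of a tuple in which both are substituted. Reading these colors gives a test $k\text{-CCWL}^+$ of the same asymptotic cost, for which we prove

$$k\text{-CCWL}^+\;\equiv\;\mathsf{TC}_{k+2}\;\equiv\;\text{topological }(k+2)\text{-pebble game}.$$

The proof takes about a page and holds for all finite attributed complexes, with no uniformity assumption and no anchor cell. We also determine the fragment of the logic that the original test captures.

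## 1 Introduction

Message-passing graph neural networks separate no more graphs than color refinement does (Xu et al., 2019; Morris et al., 2019). Their higher-order versions are compared with the $k$-dimensional Weisfeiler–Leman test, which has exact descriptions by a counting logic and by a pebble game (Immerman & Lander, 1990; Cai et al., 1992).

Topological neural networks pass messages between the cells of a complex (Bodnar et al., 2021; Hajij et al., 2022). Akbari, Souza and Garg (2026), cited below as [ASG], proposed a test, a logic and a game for this setting. Their main theorem [ASG, Corollary 5.3 and Theorem 5.4] asserts that the three have the same distinguishing power. We know of no other proof of this assertion and no earlier correction.

One of its implications fails: equal $k$-CCWL colors do not give Player II a winning strategy. The theorem therefore cannot be proved as stated. We keep the logic and the game, complete the update rule, and prove every assertion of the theorem for the completed test. The completion also simplifies the proof. It treats all $k+2$ positions alike, so Player II needs only one invariant, and refinement rounds need not be matched with quantifier depth.

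Our tools have known origins. The three implications follow the cycle of Cai et al. (1992), as in [ASG]. Playing along bijections is due to Hella (1996), and defining equivalence classes by finite conjunctions is the argument of Hennessy & Milner (1985). Reading all $k$-subtuples of an extended tuple is the idea behind $(k,t)$-FWL (Feng et al., 2023). Closest to our positive result is the work of Zhou & Zhang (2024), whose framework contains essentially our update rule on graphs and matches it with a bijective game. The counterexample uses the parity graphs of Cai et al. (1992) in the form given by Fürer (2001) and Roberson (2022). It moves the parity defect away from the pebbles, as in Dawar & Richerby (2007). No result of these papers is assumed.

### 1.1 Contributions

- **Section 3, Algorithm.** We define $k\text{-CCWL}^+$ and isolate the two properties of its stable coloring that the proof uses.
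- **Section 4, Logic.** Tuples that agree on $\mathsf{TC}_{k+2}$ receive equal colors (Theorem 4.1).
- **Section 5, Game.** Two more implications give the corrected equivalence for tuples (Corollary 5.3) and for complexes (Theorem 5.4). For each $k\ge 2$, one pair of graphs refutes the original statement and shows that the corrected hierarchy is strict (Theorem 5.5).

Appendix B gives an exact logic and game for the unmodified test. It also proves the statement that [ASG] make separately for $k=1$, about a guarded fragment of $\mathsf{TC}_3$.

## 2 Background

**Combinatorial complexes.** An *attributed combinatorial complex* (ACC) on a finite nonempty set is a family $\mathcal X$ of nonempty subsets, called cells, that includes all singletons. Each cell has an attribute in $\{0,1\}^\ell$ and a rank in $\{0,\dots,\rho\}$, and rank is monotone under inclusion.

The boundary $\mathcal N_B(\alpha)$ consists of the cells contained in $\alpha$ whose rank is one less. The coboundary $\mathcal N_C$ is the converse relation. We have $\beta\in\mathcal N_\downarrow(\alpha)$ if the boundaries of $\alpha$ and $\beta$ meet, and $\beta\in\mathcal N_\uparrow(\alpha)$ if their coboundaries meet. An ACC is *uniform* if these adjacencies connect every cell to a cell of rank $0$. A graph is a uniform ACC, with vertices of rank $0$ and edges of rank $1$.

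**Tuples.** The *atomic type* $\operatorname{atp}(u)$ of a tuple of cells lists the ranks and attributes of its entries, and all equalities and adjacencies among them. Juxtaposition denotes concatenation, and $u[\alpha/m]$ is $u$ with its $m$-th entry replaced by $\alpha$. For a map $\sigma$ of indices, $w_\sigma=(w_{\sigma(1)},w_{\sigma(2)},\dots)$. Throughout, $A$ and $B$ are ACCs with cell sets $\mathcal X_A$ and $\mathcal X_B$.

**The $k$-CCWL test.** For $k\ge2$, the test of [ASG] colors $u\in\mathcal X^k$ by $\chi^0(u)=\operatorname{atp}(u)$ and

$$\chi^{t+1}(u)=\Big(\chi^t(u),\ \{\!\!\{\big(\operatorname{atp}(u\alpha\beta),\ \langle\chi^t(u[\alpha/m]),\chi^t(u[\beta/m])\rangle_{m=1}^k\big):\alpha,\beta\in\mathcal X\}\!\!\}\Big).\tag{1}$$

We omit the injective hash. The members of the multiset are called *contexts*. The *stable color* $\chi^\infty(u)$ is the sequence $(\chi^t(u))_{t\ge0}$, so two stable colors agree exactly when no round separates the tuples. The *signature* of a complex is the multiset of stable colors of its $k$-tuples.

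## 3 Completing the Higher-Order Isomorphism Test

Rule (1) reads only some of the $k$-subtuples of $u\alpha\beta$. For $k=2$, it omits $(\alpha,\beta)$. We read them all.

> **The $k\text{-CCWL}^+$ test ($k\ge1$).**
>
> 1. **Initialization.** $\kappa^0(u)=\operatorname{atp}(u)$ for $u\in\mathcal X^k$.
> 2. **Update.** The *profile* of $w\in\mathcal X^{k+2}$ is $\Pi^t(w)=\big(\operatorname{atp}(w),\langle\kappa^t(w_\sigma)\rangle_\sigma\big)$, where $\sigma$ ranges over all injections $[k]\to[k+2]$. Put
> $$\kappa^{t+1}(u)=\big(\kappa^t(u),\ \{\!\!\{\Pi^t(up):p\in\mathcal X^2\}\!\!\}\big).$$
> 3. **Output.** Stable colors $\kappa^\infty$ and signatures are defined as before. We write $\Pi^\infty$ for the profile formed with $\kappa^\infty$.

**Complexity.** For fixed $k$ and $n$ cells, the test maintains $n^k$ colors and reads $O(n^{k+2})$ colors per round, as (1) does.

**Lemma 3.1.**

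(a) *If $u\in\mathcal X_A^k$ and $v\in\mathcal X_B^k$ satisfy $\kappa^\infty(u)=\kappa^\infty(v)$, there is a bijection $f:\mathcal X_A^2\to\mathcal X_B^2$ with $\Pi^\infty(up)=\Pi^\infty(vf(p))$ for all $p$.*

(b) *If $\Pi^\infty(w)=\Pi^\infty(w')$, then $\Pi^\infty(w_\pi)=\Pi^\infty(w'_\pi)$ for every permutation $\pi$ of $[k+2]$.*

*Proof.* (a) Each $\kappa^{t+1}$ refines $\kappa^t$ on the finite set $\mathcal X_A^k\sqcup\mathcal X_B^k$. So some $\kappa^T$ induces the same partition as $\kappa^\infty$. The equality of the multisets in $\kappa^{T+1}(u)$ and $\kappa^{T+1}(v)$ gives $f$.

(b) The type $\operatorname{atp}(w)$ determines $\operatorname{atp}(w_\pi)$, and $(w_\pi)_\sigma=w_{\pi\circ\sigma}$. ∎

## 4 Topological Counting Logic and Colors

The logic $\mathsf{TC}_{k+2}$ of [ASG] has the variables $x_1,\dots,x_{k+2}$. Its atoms are equalities, rank predicates $R_r(x_i)$, attribute bits $P_s(x_i)$ and the four adjacencies $E^{\mathcal N}(x_i,x_j)$. It is closed under $\neg$, $\wedge$ and the quantifiers $\exists^N(x_i,x_j)$ with $i\ne j$, meaning "for at least $N$ pairs of cells".

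For $j$-tuples $u,v$, each taken from $A$ or from $B$, write $u\equiv v$ if they satisfy the same formulas with free variables among $x_1,\dots,x_j$. We use two facts.

**(L1)** *For $1\le j\le k+2$, each $\equiv$-class of $j$-tuples is defined in $A$ and $B$ by one formula.* For each of the finitely many tuples outside the class, choose a formula that fails there and holds on the class. Take the conjunction.

**(L2)** *If $w\equiv w'$ are $(k+2)$-tuples, then $w_\sigma\equiv w'_\sigma$ for every injection $\sigma:[k]\to[k+2]$.* Extend $\sigma$ to a permutation and use it to rename all variables, free and bound.

**Theorem 4.1.** *If $u\in\mathcal X_A^k$, $v\in\mathcal X_B^k$ and $u\equiv v$, then $\kappa^\infty(u)=\kappa^\infty(v)$.*

*Proof.* We show by induction on $t$ that $u\equiv v$ implies $\kappa^t(u)=\kappa^t(v)$. Equivalent tuples have equal atomic types, which settles $t=0$.

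For the step, let $\theta$ define a class of $(k+2)$-tuples. The tuples $u$ and $v$ agree on $\exists^N(x_{k+1},x_{k+2})\,\theta$ for every $N$, so they have equally many extensions in that class. Hence there is a bijection $f:\mathcal X_A^2\to\mathcal X_B^2$ with $up\equiv vf(p)$ for all $p$. By (L2) and the induction hypothesis, $\Pi^t(up)=\Pi^t(vf(p))$. Therefore $\kappa^{t+1}(u)=\kappa^{t+1}(v)$. ∎

## 5 The Topological Pebble Game and the Equivalence

> **The $(k+2)$-pebble game.** A position places some of the pebbles $x_1,\dots,x_{k+2}$ on cells of $A$, and their copies on cells of $B$. A round has four steps.
>
> 1. Player I names $i\ne j$, one of the complexes, and a set $P$ of pairs of its cells.
> 2. Player II names a set $Q$ of pairs in the other complex with $|Q|=|P|$.
> 3. Player I puts $(x_i,x_j)$ on a pair from $Q$.
> 4. Player II puts the other copies of $(x_i,x_j)$ on a pair from $P$.
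>
> Player II loses if she cannot move, or if the two pebbled tuples have different atomic types initially or after a round. She *wins* if, for every $d$, she can survive $d$ rounds.

This is the game as it is played in the proofs of [ASG]. Their Box 1 is worded more loosely: it first mentions $i,j$ in Step 3 and does not confine Step 4 to $P$. Our counterexample holds under these readings as well.

**Theorem 5.1.** *If Player II wins from a position, its two valuations agree on every $\mathsf{TC}_{k+2}$ formula whose free variables are pebbled.*

*Proof.* We use the standard induction on formulas to show that a disagreement on a formula of quantifier depth $d$ lets Player I win within $d$ rounds. For an atom he has already won. A disagreement on a negation or conjunction passes to a subformula.

Suppose that $\exists^N(x_i,x_j)\,\psi$ holds on one side only. Player I names $i,j$ and the set $P$ of pairs satisfying $\psi$ on that side. Any answer $Q$ has at least $N$ members, so it contains a pair violating $\psi$, and he pebbles that pair. After any reply from $P$, the valuations disagree on $\psi$. ∎

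**Theorem 5.2.** *If $u\in\mathcal X_A^k$, $v\in\mathcal X_B^k$ and $\kappa^\infty(u)=\kappa^\infty(v)$, then Player II wins from $(u,v)$.*

*Proof.* Player II maintains $(k+2)$-tuples $w,w'$ that extend the current position and satisfy $\Pi^\infty(w)=\Pi^\infty(w')$. They exist at the start by Lemma 3.1(a). Profiles contain atomic types, so she does not lose while this invariant holds.

Suppose Player I names $i,j$. By Lemma 3.1(b) we may renumber the pebbles so that $(i,j)=(k+1,k+2)$. Let $u',v'$ consist of the first $k$ entries of $w,w'$. Their stable colors occur in the profiles and are therefore equal, so Lemma 3.1(a) supplies a bijection $f$.

Player II answers $P$ with its image under $f$ or $f^{-1}$, and answers the pebbled pair with its partner. The new tuples have the form $u'p$ and $v'f(p)$, so the invariant is restored. ∎

Theorems 4.1, 5.1 and 5.2 form a cycle, which proves the corrected main theorem.

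**Corollary 5.3.** *For $k\ge1$, $u\in\mathcal X_A^k$ and $v\in\mathcal X_B^k$, the following are equivalent:*

1. *$u$ and $v$ have the same stable $k\text{-CCWL}^+$ color;*
2. *Player II wins the topological $(k+2)$-pebble game from $(u,v)$;*
3. *$(A,u)$ and $(B,v)$ satisfy the same $\mathsf{TC}_{k+2}$ formulas.*

The version for whole complexes includes the fact that two signatures are either equal or disjoint.

**Theorem 5.4.** *For $k\ge1$ and any ACCs $A,B$, the following are equivalent:*

(a) *their $k\text{-CCWL}^+$ signatures are equal;*

(b) *these signatures share a color;*

(c) *Player II wins the $(k+2)$-pebble game from the empty position;*

(d) *$A$ and $B$ satisfy the same $\mathsf{TC}_{k+2}$ sentences.*

*Proof.* Clearly (a) implies (b). Given (b), Player II imagines pebbles on two tuples of equal color and follows Theorem 5.2, which gives (c). Theorem 5.1 shows that (c) implies (d).

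Assume (d), which says that the two empty tuples are equivalent. Let $u\equiv v$ be $j$-tuples from $A$ and $B$ with $j<k$, and let $\theta$ define a class of $(j+1)$-tuples. Agreement on all the formulas

$$\exists^N(x_{j+1},x_{k+2})\,(x_{j+1}=x_{k+2}\wedge\theta)$$

shows that $u$ and $v$ have equally many extensions in that class. So an $\equiv$-preserving bijection $\mathcal X_A^j\to\mathcal X_B^j$ extends to one on $(j+1)$-tuples. We obtain such a bijection on $k$-tuples, and it preserves colors by Theorem 4.1. ∎

**The original test.** The proof of [ASG, Theorem 5.2] plays one round, reaches $u\alpha\beta$, and then invokes the induction hypothesis. But Player I may now lift two of the first $k$ pebbles. The remaining tuple contains both $\alpha$ and $\beta$, and the context in (1) does not record its color. The next theorem shows that this gap cannot be closed.

**Theorem 5.5.** *For every $k\ge2$ there are attributed graphs $A,B$ such that, viewed as uniform ACCs:*

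(i) *their $k$-CCWL signatures are equal;*

(ii) *a $\mathsf{TC}_{k+2}$ sentence holds in $A$ and fails in $B$;*

(iii) *Player I wins the topological $(k+2)$-pebble game from every position;*

(iv) *their $(k-1)\text{-CCWL}^+$ signatures are equal.*

*This remains true after adding the broadcast anchor of [ASG].*

**Proof sketch.** Take the even and odd parity graphs over a subdivision of $K_{k+2}$. A sentence can pin all $k+2$ branch vertices and check the paths between them one at a time. In contrast, $k$ cells leave a whole path untouched. The parity defect can be placed on that path away from $\alpha$ and $\beta$, and neither cell alone cuts it off from both ends. Appendix A gives the full proof.

Parts (i)–(iii) refute [ASG, Theorem 5.2, Corollary 5.3 and Theorem 5.4]. Since $\mathsf{TC}_{k+1}\subseteq\mathsf{TC}_{k+2}$, parts (ii) and (iv) and our Theorem 5.4 show that $k\text{-CCWL}^+$ is strictly stronger than $(k-1)\text{-CCWL}^+$.

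## 6 Conclusion

A pair quantifier, like a move of two pebbles, can retain any $k$ of the $k+2$ cells in view. The test that reads the colors of all these subtuples matches the logic and the game. The test that reads only single substitutions is strictly weaker for every $k\ge2$. For networks bounded by the original $k$-CCWL, the logic $\mathsf{TC}_{k+2}$ is therefore an upper bound on distinguishing power, and this bound is not attained.

## Appendix Overview

Appendix A proves Theorem 5.5. Appendix B characterizes the unmodified tests. Neither is used in the proofs of Corollary 5.3 and Theorem 5.4.

## A The Counterexample

### A.1 Construction

Fix $k\ge2$. Obtain $H$ from the complete graph on the *branch vertices* $1,\dots,k+2$ by replacing each edge with a path on five vertices, called a *route*. Let $E(h)$ be the set of edges of $H$ at a vertex $h$.

The graph $G$ has as vertices the pairs $(h,a)$ with $h\in V(H)$ and $a\in\mathbb F_2^{E(h)}$ of even weight. Vertices $(h,a)$ and $(h',a')$ are adjacent when $e=hh'$ is an edge of $H$ and $a(e)=a'(e)$. Attributes have $k+2$ bits, and bit $i$ is set exactly on the vertices $(i,a)$.

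For $r\in V(H)$, define $G_r$ in the same way, except that $a$ has odd weight when $h=r$. No vertex of these graphs is isolated, because $H$ has minimum degree $2$. Put

$$A=G,\qquad B=G_1.$$

For $k=2$, each has $52$ vertices and $72$ edges.

The *shadow* of a cell is the set of first coordinates of its vertices. It is a vertex or an edge of $H$. In particular, it lies within a route and contains at most one branch vertex. A vertex or path of $H$ *avoids* a tuple if it is disjoint from the shadows of all its entries.

**(F1)** *A path $Z$ from $r$ to $s$ in $H$ gives an isomorphism $G_r\to G_s$ that preserves shadows and fixes every tuple that $Z$ avoids.*

In every vertex $(h,a)$, flip the bits $a(e)$ for the edges $e$ of $Z$ at $h$. This preserves adjacency and attributes. For $r\ne s$, it changes the parity exactly at $r$ and $s$.

**(F2)** *The graphs $G$ and $G_s$ have the same cells with shadow not containing $s$. A tuple of such cells has the same atomic type in both.*

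The two graphs coincide after deleting the vertices $(s,a)$. Boundary and coboundary are given by containment. Two edges are lower adjacent when they intersect. Since no vertex is isolated, two vertices are upper adjacent when they are equal or joined by an edge. There are no other adjacencies.

### A.2 The test does not separate the graphs

Call $r\in V(H)$ *safe* for a tuple $u$ if some path from $r$ to a branch vertex avoids $u$. The path may have length zero. In particular $r$ avoids $u$, so $u$ is a tuple of both $G$ and $G_r$.

**Lemma A.1.** *If $r$ is safe for a $k$-tuple $u$, then $\chi^t_G(u)=\chi^t_{G_r}(u)$ for all $t$.*

*Proof.* We use induction on $t$, for all $u$ and $r$ at once. The case $t=0$ is (F2). For the step, we must compare the multisets of contexts in (1).

Choose a path from $r$ to a branch vertex $i$ that avoids $u$. There are $k+1$ routes at $i$, and a shadow not containing $i$ meets at most one of them. So some route $R$ at $i$ avoids $u$.

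Fix shadows $\gamma,\delta$. It suffices to compare the contexts of the pairs $(\alpha,\beta)$ with these shadows. Since $|\gamma\cup\delta|\le4$, some vertex $s$ of $R$ lies outside $\gamma\cup\delta$. There is a path from $r$ to $s$ that avoids $u$. By (F1), the pairs with shadows $(\gamma,\delta)$ give the same multiset of contexts in $G_r$ as in $G_s$.

By (F2), these pairs are the same in $G_s$ and in $G$, and so is $\operatorname{atp}(u\alpha\beta)$ for each of them. The shadow $\gamma$ cannot meet $R$ on both sides of $s$, because $R$ is an induced path. Hence one of the two subpaths from $s$ to an end of $R$ avoids $u\alpha$, and $s$ is safe for every $u[\alpha/m]$. Likewise $s$ is safe for every $u[\beta/m]$, possibly through the other end.

By the induction hypothesis, each of these $2k$ tuples has the same color $\chi^t$ in $G_s$ as in $G$. Thus the contexts agree pair by pair. ∎

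*Proof of Theorem 5.5(i).* Fix a list of $k$ shadows. Some branch vertex $r$ lies in none of them, and so is safe for every tuple with these shadows. These tuples have the same multiset of stable colors in $G_1$ as in $G_r$ by (F1), and the same in $G_r$ as in $G$ by Lemma A.1. Now sum over all lists of shadows. ∎

### A.3 The logic and the game separate them

*Proof of Theorem 5.5(ii).* For distinct variables $x,y$, put $W_1(x,y)=E^{\mathcal N_\uparrow}(x,y)$ and

$$W_{d+1}(x,y)=\exists^1(z,z')\,\big(z=z'\wedge W_d(x,z)\wedge W_1(z,y)\big).$$

Here $z,z'$ are two variables other than $x,y$, which exist because $k+2\ge4$. On vertices, $W_d$ says that the distance is at most $d$. Consider the $\mathsf{TC}_{k+2}$ sentence

$$\Phi=\exists^1(x_1,x_2)\,\exists^1(x_2,x_3)\cdots\exists^1(x_{k+1},x_{k+2})\Big(\bigwedge_iP_i(x_i)\wedge\bigwedge_{i<j}W_4(x_i,x_j)\Big).$$

Its prefix amounts to $\exists x_1\cdots\exists x_{k+2}$. The vertices $(h,0)$ form a copy of $H$ in $A$, so $A\models\Phi$.

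Suppose that vertices $(i,a_i)$ witness $\Phi$ in $B$. A path of length at most $4$ from $(i,a_i)$ to $(j,a_j)$ must project onto the route from $i$ to $j$. At each inner vertex of this path the two bits are equal, since their sum is even. So the bit of $a_i$ on this route equals the bit of $a_j$ on it. The bits of $a_1,\dots,a_{k+2}$ thus fall into equal pairs, and their total is even. But $a_1$ has odd weight and every other $a_i$ has even weight, a contradiction. ∎

*Proof of Theorem 5.5(iii).* This follows from (ii) and Theorem 5.1. We add a strategy that also works under the looser readings of the rules.

Player I keeps a subformula of $\Phi$ that is true in $A$ and false in $B$ at the current position. At a conjunction he passes to a conjunct that is false in $B$. At $\exists^1(x_i,x_j)\,\psi$ he offers all of $\mathcal X_B^2$. By (i) the complexes have equally many cells, so Player II must answer with $\mathcal X_A^2$. He pebbles a witness for $\psi$ in $A$, and every reply in $B$ falsifies $\psi$. When the subformula is quantifier-free, he has won. ∎

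### A.4 Strictness and the anchor

*Proof of Theorem 5.5(iv).* We repeat the proof of Lemma A.1 for $(k-1)$-tuples $u$ and the colors of $(k-1)\text{-CCWL}^+$, changing only the choice of $s$. Let $s$ be a branch vertex outside the $k+1$ shadows of $u\alpha\beta$. It is safe for every subtuple of $u\alpha\beta$, so (F2) and the induction hypothesis give equal profiles in $G$ and $G_s$.

To apply (F1), we need a path from $i$ to $s$ that avoids $u$. If $s\ne i$, consider the route from $i$ to $s$ and the $k$ paths that follow two routes through a third branch vertex. A shadow containing neither $i$ nor $s$ meets at most one of these $k+1$ paths, so one of them avoids $u$. Equality of the signatures now follows as in (i). ∎

**The anchor.** The broadcast anchor is a new vertex $*$ joined to every vertex, with the new cells marked by a fresh attribute bit $P_*$. Give $*$ the empty shadow, and give the edge $\{*,y\}$ the shadow of $y$. Then (F1) and (F2) hold with $*$ fixed, and the proofs of (i) and (iv) are unchanged. For (ii) and (iii), add the conjunct $\neg P_*(z)$ inside $W_{d+1}$. This completes the proof of Theorem 5.5.

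## B Logic and Game for the Unmodified Tests

One can also keep the tests of [ASG] and restrict the logic and the game. Call $u[\alpha/m]$ and $u[\beta/m]$, for $m\in[k]$, the *shifts* of $u$ by $(\alpha,\beta)$. Each test has *guards* $g$, which select sets $g(u)\subseteq\mathcal X^2$, and gives each selected pair a *label*. For each guard, its update appends the multiset, over pairs in $g(u)$, of the label together with the list of colors of the shifts.

- For $k\ge2$, the initial color is $\operatorname{atp}(u)$. The only guard is $g(u)=\mathcal X^2$, and the label is $\operatorname{atp}(u\alpha\beta)$.
- For $k=1$, the initial color consists of rank and attribute, and the label is constant. There are four guards:
  - $\alpha=\beta\in\mathcal N_B(u)$;
  - $\alpha=\beta\in\mathcal N_C(u)$;
  - $\alpha\in\mathcal N_\downarrow(u)$ and $\beta\in\mathcal N_B(u)\cap\mathcal N_B(\alpha)$;
  - $\alpha\in\mathcal N_\uparrow(u)$ and $\beta\in\mathcal N_C(u)\cap\mathcal N_C(\alpha)$.

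**Logic.** Let $\psi^{m,j}$ be $\psi$ with $x_m$ and $x_j$ interchanged throughout. Generate $\mathsf L_k\subseteq\mathsf{TC}_{k+2}$ from the atoms in $x_1,\dots,x_k$ recorded by the initial color, using $\neg$, $\wedge$ and

$$\exists^N(x_{k+1},x_{k+2})\Big(g\wedge\lambda\wedge\bigwedge_{m=1}^k\big(\varphi_m^{m,k+1}\wedge\psi_m^{m,k+2}\big)\Big).\tag{2}$$

Here $g$ and $\lambda$ are the quantifier-free descriptions of a guard and a label, and $\varphi_m,\psi_m\in\mathsf L_k$. Formulas of this shape are the ones [ASG] use to define colors. Up to renaming variables and merging conjuncts, $\mathsf L_1$ is their guarded logic $\mathsf{GTC}_3$ in one free variable.

**Game.** A position of the *shift game* is a pair $(u,v)$ of $k$-tuples, and Player II loses if their initial colors differ. Player I names a guard $g$. A round is then played with the pebbles $x_{k+1},x_{k+2}$ and with sets drawn from $g(u)$ and $g(v)$. Player II loses if she cannot move or if the two labels differ. Otherwise Player I names one of the $2k$ shifts, and play continues from the two shifted tuples. For $k=1$ this differs from the guarded game outlined in the appendix of [ASG], about which we make no claim.

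**Proposition B.1.** *For $k\ge1$, $u\in\mathcal X_A^k$ and $v\in\mathcal X_B^k$, the following are equivalent:*

(a) *$u$ and $v$ have the same stable $k$-CCWL color;*

(b) *Player II wins the shift game from $(u,v)$;*

(c) *$u$ and $v$ satisfy the same $\mathsf L_k$ formulas.*

*Proof.* (a)⇒(b). As in Lemma 3.1(a), for each guard there is a bijection $g(u)\to g(v)$ that preserves labels and the stable colors of all shifts. Player II plays along it, and (a) holds again at the next position.

(b)⇒(c). We use induction on a formula on which the tuples disagree. Atoms and connectives are handled as in Theorem 5.1. For (2), Player I names $g$ and offers the pairs satisfying the body on the side where (2) holds. From the answer he picks a pair violating the body. After the reply, either the labels differ or two corresponding shifts disagree on some $\varphi_m$ or $\psi_m$. In the second case he names that shift.

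(c)⇒(a). As in (L1), each $\mathsf L_k$-class of $k$-tuples from $A$ and $B$ has a defining formula. Use these formulas as the $\varphi_m$ and $\psi_m$ in (2). For equivalent $u,v$ and each guard, agreement on the resulting formulas gives a bijection $g(u)\to g(v)$ that preserves labels and the classes of all shifts. Equivalent tuples have equal initial colors, so induction on $t$ shows that they have equal colors in every round. ∎
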